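# A short proof of the convergence conditions for the generalized shift-HSS splitting method

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider the generalized shift-HSS (SFHSS) iteration for saddle point systems whose (1,1)-block has a positive definite symmetric part and whose (1,2)-block has full column rank. Z.-H. Huang proved that it converges when its two positive parameters satisfy certain inequalities in the Rayleigh quotients of the eigenvectors. We give a short, self-contained proof of that theorem. A Cayley transform reduces the problem to one scalar quadratic, and a translation along the imaginary axis reveals the sign of the real parts of its roots. The proof needs no root-location theorem and no separate treatment of exceptional eigenvalues. It uses a single inequality that is weaker than Huang's hypotheses and also guarantees that the iteration is well defined.

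**Keywords:** saddle point problem; generalized shift-HSS splitting; convergence; Cayley transform; positive stable matrix

**Mathematics Subject Classification:** 65F08, 65F10

## 1. Introduction

We study the linear system

$$
\mathcal A x=\begin{pmatrix}A&B\\-B^T&0\end{pmatrix}\begin{pmatrix}u\\v\end{pmatrix}=r,
\tag{1.1}
$$

where $A\in\mathbb R^{n\times n}$ and $B\in\mathbb R^{n\times m}$. Write $H=\frac12(A+A^T)$ and $S=\frac12(A-A^T)$. Throughout the paper, $H$ is positive definite and $B$ has full column rank. Systems of this form occur in incompressible flow and constrained optimization; see the survey [1].

Bai, Yin and Su [2] introduced shift-splitting for non-Hermitian positive definite matrices. It was adapted to saddle point problems in [3], and two-parameter versions followed in [4, 5]. Huang [6] combined it with the Hermitian and skew-Hermitian splitting (HSS) of Bai, Golub and Ng [7] to obtain the SFHSS method. The main result of that paper, [6, Theorem 3.1], gives conditions on the parameters $\alpha,\beta>0$ under which the method converges.

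To our knowledge, the proof in [6] is the only one in the literature. It first excludes the eigenvalues $\pm1$ of the iteration matrix. It then treats eigenvectors with $B^Tu=0$ by an HSS estimate. The other eigenvectors lead to a complex quadratic, whose leading coefficient may vanish and requires a further case. Finally, Miller's unit-disc criterion [8] is verified by expanding and estimating an expression containing a square root. A similar scheme is used for a related method in [9].

Our purpose is to replace these steps by one short calculation. Its two ingredients have earlier sources.

- **A fractional linear change of the eigenvalue.** Simoncini and Benzi [10] use such a change for the HSS preconditioner. Huang uses one in [6, Section 4] for eigenvalue bounds, but not in the convergence proof. Ahmad and Khatun [11] use one to prove convergence when the shift matrix is symmetric positive definite. Their argument does not cover SFHSS, whose shift matrix may be nonsymmetric and indefinite.
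- **A half-plane test for a complex quadratic.** Lemma 3.1 below is the sufficiency part of the degree-two complex Routh–Hurwitz criterion [12, 13]; see [14] for a recent account. Our proof of it amounts to one step of the continued fraction method of Wall [15] and Frank [13]. We give that proof in full, including a zero leading coefficient.

The contribution here is the observation that these two devices together give Huang's theorem directly, under a weaker hypothesis.

Section 2 recalls the method and writes its iteration matrix as a Cayley transform. Section 3 proves convergence. Section 4 gives an example in which the weaker hypothesis is exact, and Section 5 concludes.

## 2. The SFHSS iteration method and its Cayley form

For $\alpha,\beta>0$, the SFHSS splitting of [6] is $\mathcal A=\mathcal P-\mathcal N$, where

$$
\mathcal P=\frac14\begin{pmatrix}\frac1\alpha(\alpha I+2H)(\alpha I+2S)&2B\\-2B^T&\beta B^TB\end{pmatrix},\qquad
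\mathcal N=\frac14\begin{pmatrix}\frac1\alpha(\alpha I-2H)(\alpha I-2S)&-2B\\2B^T&\beta B^TB\end{pmatrix}.
$$

**Method 2.1** ([6, Eq. (2.2)]). Starting from any $x^{(0)}$, solve

$$
\mathcal P x^{(j+1)}=\mathcal N x^{(j)}+r,\qquad j=0,1,2,\dots.
\tag{2.1}
$$

The matrix $\mathcal A$ is nonsingular. Indeed, if $x$ is real and $\mathcal Ax=0$, then $0=x^T\mathcal Ax=u^THu$. Hence $u=0$, so $Bv=0$ and $v=0$.

When $\mathcal P$ is nonsingular, each step of (2.1) multiplies the error by $\tau=\mathcal P^{-1}\mathcal N$. The method then converges to the solution of (1.1) from every starting vector if and only if the spectral radius satisfies $\rho(\tau)<1$.

Set

$$
\mathcal R=\begin{pmatrix}\alpha^2I+4HS&0\\0&\alpha\beta B^TB\end{pmatrix},\qquad \mathcal K=\mathcal A^{-1}\mathcal R.
$$

Since $(\alpha I\pm2H)(\alpha I\pm2S)=\alpha^2I+4HS\pm2\alpha A$, we have

$$
4\alpha\mathcal P=\mathcal A(\mathcal K+2\alpha I),\qquad
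4\alpha\mathcal N=\mathcal A(\mathcal K-2\alpha I).
$$

Thus $\mathcal P$ is nonsingular exactly when $-2\alpha$ is not an eigenvalue of $\mathcal K$. In that case

$$
\tau=(\mathcal K+2\alpha I)^{-1}(\mathcal K-2\alpha I)=I-4\alpha(\mathcal K+2\alpha I)^{-1}.
$$

So $\tau$ and $\mathcal K$ have the same eigenvectors, and their respective eigenvalues $\lambda$ and $t$ satisfy

$$
\lambda=\frac{t-2\alpha}{t+2\alpha},\qquad\text{whence}\qquad |\lambda|<1\iff \operatorname{Re}t>0.
\tag{2.2}
$$

## 3. Convergence analysis of the SFHSS method

For $0\ne u\in\mathbb C^n$, define real numbers $a,b,c,d,e$ as in [6]:

$$
a+bi=\frac{u^*Au}{u^*u},\qquad
c+di=\frac{u^*HSu}{u^*u},\qquad
e=\frac{u^*B(B^TB)^{-1}B^Tu}{u^*u}.
$$

Here $a=u^*Hu/u^*u>0$. Also $0\le e\le1$, because $B(B^TB)^{-1}B^T$ is an orthogonal projector. Put

$$
\Delta(u)=\alpha^2+\frac{4(ac+bd)}{a}-\frac{16d^2e}{\alpha\beta a^2}.
\tag{3.1}
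$$

**Lemma 3.1.** *Let $a>0$, $k\ge0$ and $b,p,q\in\mathbb R$, and suppose that $\delta=p+bq/a-kq^2/a^2$ is positive. Then every solution $t$ of*

$$
kt^2-(a+bi)t+p+qi=0
\tag{3.2}
$$

*has positive real part.*

*Proof.* Substitute $t=s+iq/a$. This preserves the real part and makes the constant term real:

$$
ks^2-(a+b'i)s+\delta=0,\qquad b'=b-2kq/a.
$$

Since $\delta>0$, we have $s\neq0$. Dividing by $s$ and taking real parts gives

$$
\Big(k+\frac{\delta}{|s|^2}\Big)\operatorname{Re}s=a.
$$

Hence $\operatorname{Re}t=\operatorname{Re}s>0$. □

**Theorem 3.1.** *Let $H$ be positive definite, let $B$ have full column rank, and let $\alpha,\beta>0$.*

1. *If $x=(u^T,v^T)^T$ is an eigenvector of $\mathcal K$ with eigenvalue $t$, then $u\ne0$, and $\Delta(u)>0$ implies $\operatorname{Re}t>0$.*
2. *If $\Delta(u)>0$ for every eigenvector of $\mathcal K$, then $\mathcal P$ is nonsingular and $\rho(\tau)<1$.*

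*Proof.* The two block rows of $\mathcal Rx=t\mathcal Ax$ give

$$
(\alpha^2I+4HS)u=t(Au+Bv),\qquad
v=-\frac{t}{\alpha\beta}(B^TB)^{-1}B^Tu.
\tag{3.3}
$$

By the second equation, $u=0$ would force $x=0$, so $u\neq0$. Insert the second equation into the first and multiply on the left by $u^*/u^*u$:

$$
\frac{e}{\alpha\beta}\,t^2-(a+bi)t+\alpha^2+4c+4di=0.
$$

This is (3.2) with $k=e/(\alpha\beta)$, $p=\alpha^2+4c$ and $q=4d$. For these values $\delta=\Delta(u)$, so Lemma 3.1 proves part 1.

Under the hypothesis of part 2, every eigenvalue of $\mathcal K$ has positive real part. In particular, $-2\alpha$ is not an eigenvalue, so $\mathcal P$ is nonsingular. Now (2.2) gives $\rho(\tau)<1$. □

We next state Huang's theorem. It is phrased in [6] for eigenvectors of $\tau$, which are those of $\mathcal K$ whenever $\tau$ exists. The maxima below may be taken over all nonzero $u$ or only over those arising from eigenvectors; the proof is the same.

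**Theorem 3.2** ([6, Theorem 3.1]). *Let $H$ be positive definite, let $B$ have full column rank, and let $\alpha,\beta>0$. Suppose that each eigenvector $(u^T,v^T)^T$ of $\mathcal K$ satisfies one of the following.*

*(i) $ac+bd\ge0$, and*

$$
\alpha^2>4|c|_{\max},\qquad \beta>\frac{16d^2e}{\alpha^3a^2}.
$$

*(ii) $ac+bd<0$, and*

$$
\alpha^2>\max\Big\{\frac{4|ac+bd|_{\max}}{a},\,4|c|_{\max}\Big\},\qquad
\beta>\frac{16d^2e}{\alpha a\,[\alpha^2a-4|ac+bd|\,]}.
$$

*Then every eigenvalue $\lambda$ of $\tau$ satisfies $|\lambda|<1$, and (2.1) converges to the unique solution of (1.1) from every starting vector.*

*Proof.* The inequality $\Delta(u)>0$ is equivalent to

$$
\alpha\beta a\,[\alpha^2a+4(ac+bd)]>16d^2e.
\tag{3.4}
$$

In case (i), the left side is at least $\alpha^3\beta a^2$, which exceeds $16d^2e$. In case (ii), the bracket equals $\alpha^2a-4|ac+bd|$ and is positive by the condition on $\alpha$. The condition on $\beta$ is then exactly (3.4). Theorem 3.1 applies. □

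This completes the proof of Huang's theorem. The rest of the paper is not needed for it.

**Remark 3.1.** The hypothesis $\alpha^2>4|c|_{\max}$ was never used and can be dropped. The argument also applies to one eigenvalue at a time: if $\tau$ exists and (i) or (ii) holds at one of its eigenvectors, then the corresponding eigenvalue satisfies $|\lambda|<1$.

**Remark 3.2.** The special cases of [6] need no separate treatment here. The value $\lambda=1$ cannot occur in (2.2), and $B^Tu=0$ is simply $k=0$ in Lemma 3.1. The value $\lambda=-1$ corresponds to $t=0$. A vanishing leading coefficient in [6, Eq. (3.8)] means that $t=-2\alpha$ solves (3.2). Lemma 3.1 excludes these last two possibilities along with the rest of the closed left half-plane.

**Remark 3.3.** It suffices to impose the hypotheses of either theorem on eigenvectors with $B^Tu\neq0$. This reflects the unconditional convergence of HSS [7], and can be checked directly. Suppose that $B^Tu=0$ and $\|u\|_2=1$, and put $y=(tI-4S)u$. Then (3.3) gives $v=0$ and $Hy=(\alpha^2I-tS)u$. Since $u^*Su$ has zero real part,

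$$
y^*Hy=\operatorname{Re}\big[y^*(\alpha^2I-tS)u\big]=(\alpha^2+4\|Su\|_2^2)\operatorname{Re}t.
$$

If $y=0$, then $Su=tu/4$, so $t\in i\mathbb R$ and $Hy=(\alpha^2-t^2/4)u\neq0$, a contradiction. Hence $y^*Hy>0$ and $\operatorname{Re}t>0$.

Theorem 3.1 also yields a condition that involves no eigenvectors.

**Corollary 3.1.** *Let $H$ be positive definite, let $B$ have full column rank, and put $\gamma=\|HS\|_2/\lambda_{\min}(H)$. If $\alpha,\beta>0$ satisfy*

$$
\alpha^2>4\gamma\|A\|_2+\frac{16\gamma^2}{\alpha\beta},
$$

*then $\mathcal P$ is nonsingular and $\rho(\tau)<1$. In particular, for each fixed $\beta>0$ the method converges for all sufficiently large $\alpha$.*

*Proof.* For every $u\ne0$ we have $|c+di|\le\gamma a$, $|a+bi|\le\|A\|_2$ and $e\le1$. Thus $|ac+bd|\le\gamma a\|A\|_2$ and $d^2e\le\gamma^2a^2$. By (3.1), $\Delta(u)>0$, and Theorem 3.1 applies. □

## 4. An example

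**Example 4.1.** Take $n\ge2$, $m=2$, $\alpha=2$ and

$$
A=\begin{pmatrix}1&1&0\\-1&1&0\\0&0&I_{n-2}\end{pmatrix},\qquad
B=\begin{pmatrix}I_2\\0\end{pmatrix}.
$$

Then $H=I$. The symmetric part of $\mathcal P$ is $\operatorname{diag}(I_n,\frac\beta4I_2)$, so $\tau$ exists for every $\beta>0$. For every $u\neq0$ we have $a=1$, $c=0$ and $d=b\in[-1,1]$. Therefore

$$
\Delta(u)=4+4b^2-\frac{8b^2e}{\beta}.
$$

This is positive when $\beta>1$, and Theorem 3.1 gives convergence for all such $\beta$.

Now let $w=(1,i)^T$ and $u=Bw$. Then $Su=iu$ and $b=d=e=1$. By (3.3), each root $t$ of

$$
\frac{t^2}{2\beta}-(1+i)t+4+4i=0
$$

is an eigenvalue of $\mathcal K$, with eigenvector $(u^T,-\frac{t}{2\beta}w^T)^T$. The two translated roots $t-4i$ have product $2\beta\Delta(u)=16(\beta-1)$. Two numbers with positive real parts cannot have a product in $(-\infty,0]$. Hence, for $\beta\le1$, some root has $\operatorname{Re}t\le0$, and $\rho(\tau)\ge1$ by (2.2).

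Thus $\rho(\tau)<1$ if and only if $\beta>1$, which is exactly the range given by Theorem 3.1. Condition (i) of Theorem 3.2, evaluated at the same $u$, requires $\beta>2$. At $\beta=1$ we have $\Delta\ge0$ for all nonzero vectors but $\rho(\tau)\ge1$, so the strict inequality in Theorem 3.1 cannot be relaxed.

## 5. Conclusions

When $H$ is positive definite and $B$ has full column rank, Huang's convergence theorem follows from a Cayley transform and an imaginary translation of one quadratic. Both branches of its hypothesis imply the single inequality $\Delta(u)>0$ at the eigenvectors. This inequality suffices for the SFHSS iteration to be well defined and convergent. It is exact in Example 4.1, although we do not claim that it is necessary in general.

## References

1. M. Benzi, G. H. Golub, J. Liesen, Numerical solution of saddle point problems, *Acta Numer.*, **14** (2005), 1–137.
2. Z. Z. Bai, J. F. Yin, Y. F. Su, A shift-splitting preconditioner for non-Hermitian positive definite matrices, *J. Comput. Math.*, **24** (2006), 539–552.
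3. Y. Cao, J. Du, Q. Niu, Shift-splitting preconditioners for saddle point problems, *J. Comput. Appl. Math.*, **272** (2014), 239–250.
4. C. R. Chen, C. F. Ma, A generalized shift-splitting preconditioner for saddle point problems, *Appl. Math. Lett.*, **43** (2015), 49–55.
5. Y. Cao, S. Li, L. Q. Yao, A class of generalized shift-splitting preconditioners for nonsymmetric saddle point problems, *Appl. Math. Lett.*, **49** (2015), 20–27.
6. Z. H. Huang, A generalized Shift-HSS splitting method for nonsingular saddle point problems, *AIMS Math.*, **7** (2022), 13508–13536.
7. Z. Z. Bai, G. H. Golub, M. K. Ng, Hermitian and skew-Hermitian splitting methods for non-Hermitian positive definite linear systems, *SIAM J. Matrix Anal. Appl.*, **24** (2003), 603–626.
8. J. J. H. Miller, On the location of zeros of certain classes of polynomials with applications to numerical analysis, *J. Inst. Math. Appl.*, **8** (1971), 397–406.
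9. Z. G. Huang, L. G. Wang, Z. Xu, J. J. Cui, A modified generalized shift-splitting preconditioner for nonsymmetric saddle point problems, arXiv:1701.04157, 2017.
10. V. Simoncini, M. Benzi, Spectral properties of the Hermitian and skew-Hermitian splitting preconditioner for saddle point problems, *SIAM J. Matrix Anal. Appl.*, **26** (2004), 377–389.
11. S. S. Ahmad, P. Khatun, A class of generalized shift-splitting preconditioners for double saddle point problems, arXiv:2408.11750, 2024.
12. H. Bilharz, Bemerkung zu einem Satze von Hurwitz, *Z. Angew. Math. Mech.*, **24** (1944), 77–82.
13. E. Frank, On the zeros of polynomials with complex coefficients, *Bull. Amer. Math. Soc.*, **52** (1946), 144–157.
14. A. Hastir, R. Muolo, A generalized Routh–Hurwitz criterion for the stability analysis of polynomials with complex coefficients: application to the PI-control of vibrating structures, arXiv:2307.02823, 2023.
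15. H. S. Wall, Polynomials whose zeros have negative real parts, *Amer. Math. Monthly*, **52** (1945), 308–314.
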